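# Measuring the Errors of FDH and DEA Estimators When the Shape of the Technology Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

Users of nonparametric frontier methods must choose between the free disposal hull (FDH) and data envelopment analysis (DEA) with variable or constant returns to scale. A test that fails to reject convexity or constant returns does not tell them how accurate the chosen estimator is. This paper shows that its accuracy can be estimated. We assume free disposability and a random sample on $d$ inputs and outputs. The unknown density is bounded, and near the part of the frontier under study it is bounded away from zero and Hölder continuous of order $s\le1$. Efficiency is measured by a directional distance. For each estimator, correctly specified or not, we estimate the distribution of its realized errors along that part of the frontier, without splitting the sample. The estimation error is an arbitrarily small multiple of the mean absolute error, plus a remainder. For the DEA estimators we find the best order of this remainder for every $d$ and $s$. We also give a selection rule that matches the best of the three estimators, up to a factor arbitrarily close to one and a term smaller than $n^{-1/2}$. Bounds on mean absolute error remain asymptotically valid after selection, uniformly over technologies. Such bounds can shrink at the DEA rate under convexity if and only if $s\ge(d-1)/(6d-2)$. The lower bounds require that the model contain a linear technology at which the conditions on the density are slack.

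**Keywords:** model selection, uniform inference, misspecification, minimax rate, DEA, FDH.

## 1 Introduction

Three estimators dominate the nonparametric measurement of productive efficiency. The FDH estimator of Deprins et al. (1984) requires only free disposability. DEA with variable returns to scale (VRS-DEA; Banker et al., 1984) also requires a convex production set. DEA with constant returns (CRS-DEA; Charnes et al., 1978) requires a convex cone. With $n$ observations on $d$ inputs and outputs, their errors are of order $n^{-1/d}$, $n^{-2/(d+1)}$ and $n^{-2/d}$, respectively (Korostelev et al., 1995; Kneip et al., 1998; Park et al., 2010). The stronger assumptions buy precision when they hold and can destroy consistency when they fail.

The accepted way to choose is to test. Simar and Wilson (2002) proposed bootstrap tests of returns to scale. Kneip et al. (2016) derived tests of convexity and of constant returns from the central limit theorems of Kneip et al. (2015), with the stated purpose of guiding the choice of estimator. Their tests split the sample at random, and Simar and Wilson (2020, 2026) combine the outcomes of many splits.

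Testing leaves the main question open. For $d>3$, the standard error in the convexity test of Kneip et al. (2016) is at least of order $n^{-1/d}$, the size of the FDH error itself. Failure to reject does not certify accuracy on the finer DEA scale. More generally, inference that treats a selected model as known is typically not uniformly valid (Leeb and Pötscher, 2005). The researcher needs to know which estimator is closest to the frontier in the sample at hand, and how large its errors are.

We answer both questions for directional distances, over a fixed part of the frontier near which the density is bounded away from zero and Hölder continuous. No shape restriction beyond free disposability is imposed. Theorem 3.1 gives a selection rule with an oracle inequality. Theorem 3.2, the main result, estimates the whole distribution of the realized errors of each estimator. Section 4 derives error bounds that remain valid after any choice among the three. It also derives intervals for individual scores, with coverage understood as a fraction of the frontier. Matching lower bounds show what can be achieved in every dimension. With a continuously differentiable density, as assumed by Kneip et al. (2016), the VRS-DEA rate can always be certified under convexity. The CRS-DEA rate can then be certified under constant returns exactly when $d\ge3$.

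The closest earlier results concern constant densities. Baldin and Reiß (2016) estimate the volume of a convex set by counting vertices of the sample hull, an idea that goes back to Efron (1965). Reiß and Selk (2017) and Reiß and Wahl (2019) estimate integrals and norms of a Hölder boundary curve from a Poisson process of known intensity. Last and Molchanov (2022) treat general hulls, and allow any intensity that is known on the hull. Here the density is unknown and the hull may contain infeasible plans. Missing observations caused by a dent in the frontier must therefore be distinguished from those caused by a dip in the density. This difficulty determines our exponents.

Building confidence sets from an estimate of the loss is a known strategy (Robins and van der Vaart, 2006). Aronow and Lopatto (2026) treat adaptive confidence sets in binary regression with an unknown design density. Our notion of coverage for individual scores follows Cai et al. (2014).

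Section 2 sets out the model. Section 3 treats selection and the estimation of errors, and Section 4 treats inference and its limits. Section 5 concludes. All proofs are in the Appendix.

## 2 A Statistical Model

Let $x$ contain $p\ge1$ inputs and $y$ contain $q\ge1$ outputs. Put $d=p+q$ and $m=d-1$, and represent a production plan by $z=(x,-y)$. For convenience, disposal of outputs is allowed to continue below zero.

**Assumption 2.1.** *The production set $\Psi\subset\mathbb R_+^p\times\mathbb R^q$ is closed and nonempty, and $\Psi+\mathbb R^d_+=\Psi$.*

Write $z=(u,0)+t\mathbf 1$, where $u\in\mathbb R^m$ and $\mathbf 1$ is a vector of ones. We identify $z$ with $(u,t)$. This linear change of coordinates preserves volume. Then

$$\Psi=\{(u,t): t\ge g(u)\},\qquad \delta(z)=t-g(u).\tag{2.1}$$

The function $g$ describes the frontier. The score $\delta$ is the directional distance of Chambers et al. (1998) for equal contraction of inputs and expansion of outputs. Any other strictly positive direction is obtained by changing units. Assumption 2.1 implies $|g(u)-g(u')|\le\|u-u'\|$, where $\|\cdot\|$ is the maximum norm.

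We study the frontier over a closed cube $W\subset\mathbb R^m$ on which the first coordinate $u^1=x^1+y^q$ is positive. Units are chosen so that $W$ has side one. Fix positive constants $a,b,r,L$. Let $W^+$ be the $r$-neighborhood of $W$, and define the strip

$$\mathcal S=\{z:u\in W^+,\ 0\le\delta(z)\le r\}.$$

**Assumption 2.2.** *The observations $Z_i=(U_i,T_i)$, $i=1,\dots,n$, are independent draws from a law $P$ on $\Psi$. Its density satisfies $f\le b$ everywhere and $f\ge a$ on $\mathcal S$.*

**Assumption 2.3.** *For a given $s\in(0,1]$, $|f(z)-f(z')|\le L\|z-z'\|^s$ on $\mathcal S$.*

Let $\mathcal P_0$ be the class of pairs $(\Psi,f)$ satisfying Assumptions 2.1–2.2. Let $\mathcal P_s$ be the subclass that also satisfies Assumption 2.3.

For $M\in\{\mathrm{FDH},\mathrm{VRS},\mathrm{CRS}\}$, the estimator $\widehat\Psi_M$ is obtained by adding $\mathbb R^d_+$ to the sample, to its convex hull, or to the convex cone it generates. Each of these sets satisfies Assumption 2.1. Each therefore has a 1-Lipschitz frontier $\widehat g_M$ and scores $\widehat\delta_M(z)=t-\widehat g_M(u)$. Moreover,

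$$\widehat g_{\rm CRS}\le\widehat g_{\rm VRS}\le\widehat g_{\rm FDH},\qquad g\le\widehat g_{\rm FDH}.$$

The error in the score of any plan $(u,t)$ is $v_M(u)=g(u)-\widehat g_M(u)$. With $|\cdot|$ denoting volume, our targets are

$$F_M(\tau)=|\{u\in W:v_M(u)\le\tau\}|,\qquad \ell_M=\int_W|v_M|.\tag{2.2}$$

Both are random, since they describe the errors made in the observed sample. The loss $\ell_M$ is also the volume of the symmetric difference of $\widehat\Psi_M$ and $\Psi$ over $W$. For $\tau>0$, put

$$S_M^\pm(\tau)=|\{u\in W:\pm v_M(u)>\tau\}|,\qquad V_M^\pm=\int_0^\infty S^\pm_M .\tag{2.3}$$

Thus $V_M^-$ is the volume of feasible plans that the estimator omits, $V_M^+$ is the volume of infeasible plans that it includes, and $\ell_M=V_M^-+V_M^+$.

All stochastic orders below are uniform. For example, "$X\le Y+O_P(\rho)$ over $\mathcal P$" means that for each $\alpha>0$ there is a $C$ with

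$$\limsup_n\ \sup_{\mathcal P}\ \Pr(X>Y+C\rho)\le\alpha .$$

The familiar rates hold uniformly over $\mathcal P_0$ and its subclasses (Lemma A.1):

$$\begin{aligned}\ell_{\rm FDH}&=O_P(n^{-1/d}),\\ \ell_{\rm VRS}&=O_P(n^{-2/(d+1)})&&\text{if $\Psi$ is convex},\\ \ell_{\rm CRS}&=O_P(n^{-2/d})&&\text{if $\Psi$ is a convex cone}.\end{aligned}\tag{2.4}$$

## 3 Choosing an Estimator and Measuring Its Error

### 3.1 Choosing among FDH, VRS-DEA and CRS-DEA

Fix an integer $K\ge2$ and divide $W$ into cubic blocks $J$ of side $1/K$. Estimate the density at the frontier in block $J$ by

$$\widehat f_J=\frac{\#\{i:U_i\in J,\ \widehat\delta_{\rm FDH}(Z_i)\le n^{-1/(2d)}\}}{|J|\,n^{1-1/(2d)}}.\tag{3.1}$$

For a given $M$, let $\widetilde\delta_i$ be the score of firm $i$ relative to the hull of the other firms. This is the super-efficiency score of Andersen and Petersen (1993). Call firm $i$ *extreme* if $\widetilde\delta_i<0$, and let $N_M(J)$ count the extreme firms with $U_i\in J$.

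The loss can be written as

$$\ell_M=\int_Wg-\int_W\widehat g_M+2V_M^-.\tag{3.2}$$

The first term does not depend on $M$, the second is observed, and the third can be estimated by counting extreme firms. Accordingly, let $\widehat M$ minimize

$$2\widehat V_M^--\int_W\widehat g_M,\qquad\text{where}\quad\widehat V_M^-=\sum_J\frac{N_M(J)}{n\widehat f_J}.\tag{3.3}$$

Put $\rho_0=n^{-(d+1)/(2d)}$.

**Theorem 3.1.** *For every $\epsilon>0$ and every sufficiently large fixed $K$,*

$$\ell_{\widehat M}\le(1+\epsilon)\min_M\ell_M+O_P(\rho_0)\quad\text{over }\mathcal P_s.$$

A proof is given in Section A.2. In every dimension, $\rho_0$ is of smaller order than both $n^{-1/2}$ and $n^{-2/(d+1)}$. The comparison includes misspecified estimators, so the theorem also covers slightly non-convex technologies for which DEA is still more accurate than FDH.

### 3.2 Estimating the distribution of the errors

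Estimating the loss itself is harder, because $\int_W g$ no longer cancels. We must find the infeasible plans inside the hull.

To do so, we compare the density in a small cube with the density in a second cube lying somewhat deeper in the hull. If only the first cube is infeasible, the difference is close to the density at the frontier. If both are feasible and their distance is of order $h$, the difference is $O(h^s)$. Taking a $k$th power preserves the first effect and reduces the second to $O(h^{ks})$. It also increases the variance, so $k$ must depend on $h$.

We use powers that are multiples of $\nu$, with $\nu=1$ here and $\nu=2$ in Section 4.2. Define

$$\gamma_{\nu,k}=\frac{(k+\nu)(1+ks)}{(k+\nu-1)d+1+2ks},\qquad \gamma_\nu=\min\Big\{\frac{d+1}{2d},\ \min_{k=0,\nu,2\nu,\dots}\gamma_{\nu,k}\Big\},\tag{3.4}$$

and put $\rho_\nu=n^{-\gamma_\nu}$. Note that $\rho_0\le\rho_\nu\le n^{-1/d}$. Fix $M$ and proceed as follows.

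**[1] Scales.** Let $h$ range over the powers of $1/2$ in $[\rho_\nu,\ n^{-1/d}\log n]$. The intervals $(h,2h]$ together form an interval $(h_0,H]$. Let $k(h)$ be the least positive multiple $k$ of $\nu$ such that $h^{1+ks}\le\rho_\nu$. If this gives $k=1$ and $h>n^{-1/d}$, use $k(h)=2$ instead.

**[2] Cubes.** Divide each $(h,2h]$ into $K$ equal intervals $I$. Divide each $J\times I$ into cubes $A$ of side $h/K$, and put $A'=A+(0,Kh)$. Let $N_A$ and $N_{A'}$ count the non-extreme firms with $(U_i,\widehat\delta_M(Z_i))$ in $A$ and in $A'$.

**[3] Counts.** With $k=k(h)$ and $(N)_j=N(N-1)\cdots(N-j+1)$, compute

$$Q(J,I)=\sum_{A\subset J\times I}\frac{|A|}{(n|A|)^k}\sum_{j=0}^k(-1)^j\binom kj(N_A)_j(N_{A'})_{k-j}.\tag{3.5}$$

Also compute $N(J,I)=\#\{i:U_i\in J,\ -\widetilde\delta_i\in I\}$.

**[4] Tails.** For $\tau\in I$, put

$$\widehat S^+(\tau)=\frac1{|I|}\sum_J\frac{Q(J,I)}{\widehat f_J^{\,k(h)}},\qquad \widehat S^-(\tau)=\frac1{|I|}\sum_J\frac{N(J,I)}{n\widehat f_J}.\tag{3.6}$$

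For $\tau>H$, put $\widehat S^+(\tau)=|\{u\in W:\widehat g_{\rm FDH}(u)-\widehat g_M(u)>\tau\}|$. Set all remaining values to zero.

**[5] Distribution function.** Form the function equal to $\widehat S^-(-\tau)$ for $\tau<0$ and to $1-\widehat S^+(\tau)$ for $\tau\ge0$. Truncate it to $[0,1]$, and let $\widehat F_M$ be its increasing rearrangement.

**Theorem 3.2.** *Let $\nu=1$. For every $\epsilon>0$, every sufficiently large fixed $K$, and each $M$,*

$$\int_{\mathbb R}|\widehat F_M-F_M|\le\epsilon\,\ell_M+O_P(n^{-\gamma_1})\quad\text{over }\mathcal P_s.\tag{3.7}$$

A proof is given in Section A.3. The left side of (3.7) is the Wasserstein distance. The same bound therefore holds for the estimated mean of every 1-Lipschitz function of the errors. This includes the average signed error and the loss estimate $\widehat\ell_M=\int|\tau|\,d\widehat F_M(\tau)$.

For $s=1$, the exponent is $\gamma_1=\min\{(d+1)/(2d),\,4/(d+3)\}$. With $d=8$, as in the banking application of Kneip et al. (2016), it equals $4/11$. The exponents in (2.4) are then $1/8$, $2/9$ and $1/4$. As $s\to0$, the minimizing $k$ in (3.4) tends to infinity and $\gamma_1$ falls to the FDH exponent $1/d$.

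## 4 Inference after the Choice

### 4.1 Error bounds and intervals for individual scores

Fix $\alpha\in(0,1/3)$. Call a pair of statistics $(\widetilde g,R)$ a *valid error bound over* $\mathcal P$ if

$$\liminf_n\ \inf_{\mathcal P}\ \Pr\Big(\int_W|\widetilde g-g|\le R\Big)\ge1-\alpha.\tag{4.1}$$

Fix $\beta\in(0,1)$ and $0<\epsilon<\beta^2/4$. By Theorem 3.2, there are $K$ and $C_\alpha$ such that the event

$$\int|\widehat F_M-F_M|\le\epsilon\ell_M+C_\alpha\rho_1\quad\text{for all three }M\tag{4.2}$$

has asymptotic probability at least $1-\alpha$, uniformly over $\mathcal P_s$. Define

$$R_M=\frac{\widehat\ell_M+C_\alpha\rho_1}{1-\epsilon},\qquad D_M=\frac{\epsilon R_M+C_\alpha\rho_1}{\sqrt\epsilon}.$$

Take a shortest closed interval of $\widehat F_M$-probability at least $1-\beta+\sqrt\epsilon$. Extend it by $D_M$ at both ends, and call the result $\mathcal I_M$.

**Corollary 4.1.** *On the event (4.2), the following hold for all three $M$, and hence for any data-dependent choice of $M$.*

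*(i) $\ell_M\le R_M\le\{(1+\epsilon)\ell_M+2C_\alpha\rho_1\}/(1-\epsilon)$.*

*(ii) The interval $\widehat\delta_M(z)-\mathcal I_M$ contains $\delta(z)$ for all plans $z=(u,t)$ over $W$, except those with $u$ in a set of volume at most $\beta$.*

*(iii) The length of $\mathcal I_M$ exceeds by at most $4D_M$ the length of the shortest interval containing a fraction at least $1-\beta+2\sqrt\epsilon$ of the true errors.*

In particular, $(\widehat g_{\widehat M},R_{\widehat M})$ is valid over $\mathcal P_s$. Its radius matches the realized loss of the best estimator, up to a factor arbitrarily close to one and a term $O_P(\rho_1)$. The excess length in (iii) is at most a small multiple of $\ell_M$ plus $O(\rho_1)$.

The exceptional set in (ii) cannot be avoided if one wants the DEA rate. A single dent of depth and width $cn^{-1/d}$ would have contained no observation with probability close to one when $c$ is small. This is the usual obstacle to adaptation at a fixed point (Low, 1997).

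Valid bounds also permit a comparison of technologies, a question raised by Kneip et al. (2016, Section 3.1.1). Suppose two groups satisfy the assumptions on the same $W$. Rejecting a common frontier when $\int_W|\widetilde g_1-\widetilde g_2|>R_1+R_2$ has asymptotic size at most $2\alpha$, by the triangle inequality. The groups may have different densities and may be dependent on each other.

### 4.2 Validity without smoothness of the density

Corollary 4.1 relies on Assumption 2.3. With even powers, variation in the density can only increase the conditional mean of (3.5) above zero, and so cannot cancel the contribution of a dent. Smoothness then affects the size of the bound but not its validity.

Carry out steps [1]–[3] with $\nu=2$ and $K=10$, and put

$$\Gamma_M=\frac1n\sum_JN_M(J)+\sum_{J,I}Q(J,I)+\int_W(\widehat g_{\rm FDH}-\widehat g_M-H)_+ .$$

**Theorem 4.2.** *There is a constant $C$ such that, for each $M$,*

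$$\ell_M\le C\,\Gamma_M+O_P(\rho_2)\ \text{ over }\mathcal P_0,\qquad \Gamma_M\le C\ell_M+O_P(\rho_2)\ \text{ over }\mathcal P_s.$$

*Hence, for a suitable $C'_\alpha$, the estimator with the smallest $\Gamma_M$ and the radius $C\Gamma_M+C'_\alpha\rho_2$ form a valid error bound over $\mathcal P_0$. Over $\mathcal P_s$, this radius is $O_P(\min_M\ell_M+\rho_2)$.*

### 4.3 Limits to inference

Call $(\Psi_0,f_0)\in\mathcal P_s$ *regular* if two conditions hold.

- Assumptions 2.2–2.3 remain true for some larger $a,r$ and some smaller $b,L$.
- On some open subset of $W$, the frontier $g_0$ is continuously differentiable, with $\partial_jg_0<0$ for all $j$ and $\sum_j\partial_jg_0>-1$.

The second condition says that all shadow prices are positive there.

**Theorem 4.3.** *Let $(\Psi_0,f_0)$ be regular. Let $(\widetilde g,R)$ be any valid error bound over $\mathcal P_s$ (case $\nu=1$) or over $\mathcal P_0$ (case $\nu=2$). There is a $c>0$, not depending on $(\widetilde g,R)$, such that*

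$$\liminf_n\ \sup_{f:\,(\Psi_0,f)\in\mathcal P_s}\Pr\big(R\ge c\,n^{-\gamma_\nu}\big)\ge1-3\alpha.$$

The theorem applies to every frontier estimator. It also applies separately at each regular technology, since only the density varies in the supremum.

**Corollary 4.4.** *Suppose $\mathcal P_s$ contains a regular pair whose technology is a convex cone with an affine frontier on $W^+$.*

*(i) For $M=\mathrm{VRS}$ or $\mathrm{CRS}$ and $\epsilon<1$, no estimator of $F_M$ satisfies (3.7) with a remainder of smaller order than $n^{-\gamma_1}$. The same is true for estimators of $\ell_M$.*

*(ii) Consider valid error bounds whose radius attains the DEA rate uniformly over the convex, or the convex conical, members of $\mathcal P_s$. They exist exactly under the following conditions.*

| Valid over | Radius $O_P(n^{-2/(d+1)})$ under convexity | Radius $O_P(n^{-2/d})$ under constant returns |
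|---|---|---|
| $\mathcal P_s$ | $s\ge\dfrac{d-1}{6d-2}$ | $d\ge3$ and $s\ge\max\Big\{\dfrac1{d-2},\dfrac{d+2}{6d-8}\Big\}$ |
| $\mathcal P_0$ | $s\ge\dfrac{d-1}{4d}$ | never |

The two thresholds for convexity are below $1/6$ and $1/4$ in every dimension.

## 5 Summary and Conclusions

Under free disposability and local conditions on the density, the data reveal which of the three standard estimators is most accurate and how its errors are distributed, up to the remainders in Theorems 3.1 and 3.2. Valid error bounds at the DEA rate therefore do not require assuming convexity, provided the density meets the thresholds in Corollary 4.4.

The results have limits. They are asymptotic, and no evidence on finite samples is offered. The construction in Section 3.2 uses $s$. The constants $K$, $C$, $C_\alpha$ and $C'_\alpha$ depend on the bounds defining the model and have not been optimized. The guarantees concern directional distances over a region where firms are observed near the frontier, and they do not give coverage at a prespecified point.

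## Appendix A: Technical Details

Throughout, $n$ is large. The constants $c,C$ do not depend on $n$ or $K$, while $C_K$ and the stochastic orders may depend on $K$. We drop the subscript $M$ and put $\eta=K^{-s}$.

### A.1: Properties of the hulls

The three lemmas in this section hold over $\mathcal P_0$.

**Lemma A.1.** *(i) For $u\in W$ and $0\le\tau\le r$, $\Pr(\widehat g(u)-g(u)>\tau)\le e^{-cn\tau^d}$. With $\xi=C(\log n/n)^{1/d}$, the event $\mathcal E=\{\sup_W(\widehat g_{\rm FDH}-g)\le\xi\}$ has probability tending to one.*

*(ii) The rates (2.4) hold. If $\Psi$ is a convex cone and $g$ is affine on $W^+$, both DEA losses are $O_P(1/n)$.*

*Proof.* (i) An observation with $\|U_i-u\|\le\tau/3$ and $\delta(Z_i)\le\tau/3$ forces $\widehat g_{\rm FDH}(u)\le g(u)+\tau$. This region has probability at least $c\tau^d$. For $\mathcal E$, use the Lipschitz property and a union bound over a grid of mesh $1/n$.

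(ii) On $\mathcal E$ the errors in question lie in $[0,r]$, so we may truncate them at $r$. The FDH rate follows by integrating (i).

Let $g$ be convex and $h\le r/m$. In each of the $2^m$ cubes of side $h$ with a corner at $u$, choose the observation with the smallest $\delta$. The convex hull of the chosen $U_i$ contains $u$. Let $\delta^*(u)$ be the largest of their scores, taken to be infinite if a cube is empty. Then $E\min(\delta^*(u),r)\le C/(nh^m)$.

Subtract from $g$ a supporting affine function at $u$. The remainder is convex and nonnegative, and the cubes lie in the convex hull of the points $u\pm mh\,e_j$, where $e_j$ are the coordinate vectors. Hence

$$0\le\widehat g_{\rm VRS}(u)-g(u)\le\delta^*(u)+\sum_{j=1}^m\{g(u+mhe_j)+g(u-mhe_j)-2g(u)\}.$$

Each second difference has integral at most $2m^2h^2$ over $W$, by telescoping and the Lipschitz property. Thus $\ell_{\rm VRS}=O_P(h^2+1/(nh^m))$. Take $h=n^{-1/(d+1)}$. In the affine case, the second differences vanish and we take $h=r/m$. For a cone, $\ell_{\rm CRS}\le\ell_{\rm VRS}$.

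For a general convex cone, rescale each observation with $|U_i^1/u^1-1|\le c$ by the factor $u^1/U_i^1$. The rescaled plan lies in $\widehat\Psi_{\rm CRS}$, and its score is at most doubled. Consider an $(m-1)$-dimensional cube of side $h$ with a corner at $u$ and first coordinate $u^1$. The points rescaled into it form a subset of $W^+$ of volume at least $ch^{m-1}$. The same argument therefore gives $\ell_{\rm CRS}=O_P(h^2+1/(nh^{m-1}))$. Take $h=n^{-1/d}$. ∎

Put $\bar P(J,I)=P\{(u,t):u\in J,\ \widehat g(u)-t\in I\}$. Let $n'$ be the number of non-extreme firms.

**Lemma A.2.** *For $I=(\tau,\tau']\subset(0,r]$,*

$$E|N(J,I)/n-\bar P(J,I)|\le C(|I|/n)^{1/2}e^{-cn\tau^d}.$$

*Also, $E|n'/n-P(\widehat\Psi)|\le Cn^{-1/2}$.*

*Proof.* We use the leave-two-out argument of Rogers and Wagner (1978). For a set $S$ of indices, let $\widehat g_S$ be the frontier of that subsample. Put

$$\phi(z;S)=1\{u\in J,\ \widehat g_S(u)-t\in I\},\qquad \zeta=|I|e^{-cn\tau^d}.$$

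Let $S$ have $n$ or $n-1$ elements and let $j\in S$. For $z\in\Psi$, the indicators $\phi(z;S)$ and $\phi(z;S\setminus j)$ can differ only if

$$\widehat g_{S\setminus j}(u)>\max\{\widehat g_S(u),\,g(u)+\tau\}\tag{A.1}$$

and $t$ lies in one of two intervals of length $|I|$. By Carathéodory's theorem, at most $d+1$ indices $j$ satisfy (A.1) at a given $u$. If any does, then one of two fixed halves of $S$ has a frontier above $g(u)+\tau$. Exchangeability and Lemma A.1 give

$$E\int|\phi(z;S)-\phi(z;S\setminus j)|\,dP(z)\le C\zeta/n.\tag{A.2}$$

Now let $S=\{1,\dots,n\}$ and $X_i=\phi(Z_i;S\setminus i)-\int\phi(z;S\setminus i)\,dP(z)$. Then $EX_i^2\le C\zeta$. Define $X_1',X_2'$ in the same way, using $S\setminus\{1,2\}$. Integrating over $Z_1$ or $Z_2$ shows that $X_1X_2'$, $X_1'X_2$ and $X_1'X_2'$ have mean zero. Therefore

$$|EX_1X_2|=|E(X_1-X_1')(X_2-X_2')|\le E(X_1-X_1')^2\le C\zeta/n,$$

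so that $E(n^{-1}\sum_iX_i)^2\le C\zeta/n$. By (A.2), replacing each centering term by $\bar P(J,I)$ costs at most $C\zeta/n$ in mean. This proves the first claim.

For the second, let $\phi(z;S)$ indicate that $z$ lies outside the hull of $S$. Carathéodory's theorem gives (A.2) with $\zeta=1$, and the rest is unchanged. ∎

The next lemma is the fixed-sample form of a property used by Baldin and Reiß (2016) and Last and Molchanov (2022). It does not require $\widehat\Psi\subset\Psi$.

**Lemma A.3.** *Let $\mathcal F$ be generated by the indices and positions of the extreme firms. Then $\widehat\Psi$ is determined by $\mathcal F$. Given $\mathcal F$, the other observations are independent with law $P(\cdot\mid\widehat\Psi)$.*

*Proof.* Almost surely all inputs are positive, and no two vectors among the observations and the coordinate vectors are proportional. The CRS cone is then pointed. Each hull has a unique minimal generating subsample, consisting of its minimal points, its vertices, or the observations on its extreme rays. These are the extreme firms.

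Thus, up to a null set, $S$ is the set of extreme firms exactly when no member of $S$ lies in the hull of the other members and every remaining observation lies in the hull of $S$. Given the observations in $S$, this is a product event. ∎

### A.2: Proof of Theorem 3.1

Let $f_J$ be the average of $f(u,g(u))$ over $J$. Assumption 2.3 gives

$$|f(z)/f_J-1|\le C\eta\quad\text{if }u\in J\text{ and }0\le\delta(z)\le\min(r,1/K).\tag{A.3}$$

On $\mathcal E$, the FDH score of a firm over $W$ lies between $\delta-\xi$ and $\delta$. The count in (3.1) thus lies between two binomial counts, with thresholds $n^{-1/(2d)}$ and $n^{-1/(2d)}+\xi$ for the true score. Hence $\widehat f_J=f_J+o_P(1)$.

Divide every dyadic interval $(h,2h]\subset(0,H]$, including those below $h_0$, into $K$ equal intervals $I$. Lemma A.2 gives

$$\sum_{J,I}E|N(J,I)/n-\bar P(J,I)|\le C_K\sum_h(h/n)^{1/2}e^{-cnh^d}\le C_K\rho_0.\tag{A.4}$$

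On $\mathcal E$, (A.3) shows that $\bar P(J,I)/f_J$ is within a factor $1\pm C\eta$ of $\int_I|\{u\in J:v(u)<-\tau\}|\,d\tau$. Therefore

$$\sum_I\Big|\sum_J\frac{N(J,I)}{n\widehat f_J}-\int_IS^-\Big|\le C\eta V^-+O_P(\rho_0).\tag{A.5}$$

Since $\xi=o(H)$, the function $S^-$ vanishes beyond $H$ on $\mathcal E$. The probability that some firm over $W$ has $\widetilde\delta_i<-H$ is at most $ne^{-cnH^d}\to0$. Hence $|\widehat V^--V^-|\le C\eta V^-+O_P(\rho_0)$. By (3.2) and (3.3),

$$(1-2C\eta)\,\ell_{\widehat M}\le(1+2C\eta)\min_M\ell_M+O_P(\rho_0).$$

Take $K$ large. ∎

### A.3: Proof of Theorem 3.2

The two lemmas in this section cover both values of $\nu$. Put $\sigma_k(h)=h^{(d+1)/2}(nh^d)^{-k/2}$.

**Lemma A.4.** *The orders $k(h)$ are bounded, and $\sum_h\{h^{1+sk(h)}+\sigma_{k(h)}(h)\}\le C\rho_\nu$.*

*Proof.* Boundedness follows from $h\le n^{-1/(2d)}$ and $\rho_\nu\ge1/n$. For each fixed $k$, both terms are geometric in the dyadic scale, with ratio different from one. It therefore suffices to bound each term by $\rho_\nu$. For the first term, this is the definition of $k(h)$.

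If $k=1$, then $h\le n^{-1/d}$ and $\sigma_1(h)\le\rho_0$. If $k=2$ and $h>n^{-1/d}$, then $\sigma_2(h)\le\rho_0$.

In all other cases, $k\ge2$ and $j=k-\nu$ satisfies $h^{1+js}\ge\rho_\nu\ge n^{-\gamma_{\nu,j}}$. Equivalently, the outer inequality says

$$h\ge h_*:=n^{-k/\{(k-1)d+1+2js\}}.$$

Since $\sigma_k$ is decreasing, $\sigma_k(h)\le\sigma_k(h_*)=h_*^{1+js}=n^{-\gamma_{\nu,j}}\le\rho_\nu$. ∎

We now work in the coordinates $(u,\tau)$, where $\tau=t-\widehat g(u)$. A point is infeasible exactly when $\tau<v(u)$. Define the $\mathcal F$-measurable quantities

$$\phi_A=\frac{1_{A'}-1_A}{|A|},\qquad\Delta_A=\int\phi_A\,dP,\qquad B=\sum_A|A|\,|\Delta_A|^k .$$

The last sum runs over all scales, and $k$ always denotes the order at the scale of $A$.

**Lemma A.5.** *Over $\mathcal P_0$,*

$$\sum_{J,I}\Big|Q(J,I)-\sum_{A\subset J\times I}|A|\Delta_A^k\Big|\le o_P(1)B+O_P(\rho_\nu).$$

*Proof.* By Lemmas A.1–A.2, we may restrict attention to the $\mathcal F$-measurable event on which $P(\widehat\Psi)\ge ar/2$ and $|n'/(nP(\widehat\Psi))-1|\le n^{-1/4}$.

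The statistic $Q(J,I)$ is $(n')_k/n^k$ times a U-statistic in the non-extreme firms. Its kernel is $\sum_A|A|\phi_A^{\otimes k}$, where $\phi^{\otimes k}(z_1,\dots,z_k)=\prod_i\phi(z_i)$. By Lemma A.3, its conditional mean is $(1+o(1))\sum_A|A|\Delta_A^k$.

The variance of a U-statistic of fixed order $k$ is at most $C\sum_{j=1}^k(n')^{-j}E\Phi_j^2$, where $\Phi_j$ is the kernel with all but $j$ arguments integrated out (Hoeffding, 1948). For fixed $(J,I)$, the $\phi_A$ have disjoint supports and $\int\phi_A^2\,dP\le2b/|A|$. Consequently,

$$\begin{aligned}\operatorname{Var}(Q(J,I)\mid\mathcal F)&\le C\sum_A|A|^2\sum_{j=1}^k(n|A|)^{-j}|\Delta_A|^{2(k-j)}\\&\le C_K\sigma_k(h)^2+\frac Cn\sum_A|A||\Delta_A|^k.\end{aligned}$$

For the second line, bound the inner geometric sum by its end terms. The term $j=k$ gives $\sigma_k^2$. When $k\ge2$, the term $j=1$ is handled by $|\Delta_A|^{2k-2}\le C|\Delta_A|^k$.

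There are $O(\log n)$ pairs $(J,I)$. By Lemma A.4 and the Cauchy–Schwarz inequality, the conditional standard deviations sum to at most

$$C_K\{\rho_\nu+(B\log n/n)^{1/2}\}\le C_K(\rho_\nu+B/\log n).$$

Apply Markov's inequality conditionally on $\mathcal F$. ∎

*Geometry of the cubes.* Let $\bar\omega_A$ be the infeasible fraction of $A$, so that $\sum_{A\subset W\times I}|A|\bar\omega_A=\int_IS^+$. Let $\omega_A\le\bar\omega_A$ be the fraction of $A$ on which $\tau<v(u)\le\tau+Kh$.

Within $A$, the coordinate $\tau\in(h,2h]$ varies by at most $h/K$, and $v$ varies by at most $2h/K$. Hence $\omega_A=1$ whenever $A$ contains a point with

$$2v(u)/K\le\tau<v(u)/(1+3/K).$$

For given $u$, the values of $\tau$ in $(0,v(u))$ that violate this condition have length at most $5v(u)_+/K$. Thus

$$0\le\sum_A|A|(\bar\omega_A-\omega_A^k)\le\sum_{A:\,\omega_A<1}|A|\bar\omega_A\le5V^+/K.\tag{A.6}$$

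Each summand in (A.6) is nonnegative. This step uses no smoothness of $f$.

*Effect of the density.* On $\mathcal E$, every feasible point of $A\cup A'$ has true score at most $(K+1)H+\xi=o(1)$. Compare the density at $(u,\tau+Kh)$ with that at $(u,\tau)\in A$. There are three cases.

- If both points are infeasible, the difference is zero.
- If both are feasible, it is at most $L(Kh)^s$ in absolute value.
- Otherwise it lies within a factor $1\pm C\eta$ of $f_J$, by (A.3).

The third case occurs on the fraction $\omega_A$ of $A$, so $|\Delta_A/f_J-\omega_A|\le C\eta\omega_A+C_Kh^s$. Young's inequality gives $|(x+y)^k-x^k|\le\eta|x|^k+C_K|y|^k$. It follows that

$$|(\Delta_A/f_J)^k-\omega_A^k|\le C\eta\,\omega_A+C_Kh^{sk}.\tag{A.7}$$

The cubes at scale $h$ have total volume $h$. By (A.7) and Lemma A.4,

$$B\le CV^++C_K\rho_\nu\quad\text{on }\mathcal E.\tag{A.8}$$

Combining Lemma A.5, (A.6)–(A.8) and $\widehat f_J=f_J+o_P(1)$, we obtain

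$$\sum_I\Big|\int_I(\widehat S^+-S^+)\Big|\le C\eta V^++O_P(\rho_1).\tag{A.9}$$

*Completion of the proof.* On each $I=(\tau,\tau']$, the estimates $\widehat S^\pm$ are constant and $|I|\le\tau/K$. Since $S^\pm$ is decreasing, replacing it by its averages on these intervals costs at most

$$\sum_I|I|\{S^\pm(\tau)-S^\pm(\tau')\}\le V^\pm/K$$

in $L_1$. Together with (A.5) and (A.9), this controls both tails on $(h_0,H]$.

The interval $(0,h_0]$ contributes at most $4\rho_1$. Beyond $H$, we have $\widehat S^-=S^-=0$ on $\mathcal E$. Also $v\le\widehat g_{\rm FDH}-\widehat g\le v+\xi$ on $\mathcal E$, so

$$\int_H^\infty|\widehat S^+-S^+|\le\xi\,S^+(H-\xi)\le\frac{\xi V^+}{H-\xi}=o(1)V^+.$$

Truncation and increasing rearrangement do not increase the $L_1$ distance to the monotone function $F$ (Chernozhukov et al., 2009). Hence $\int|\widehat F-F|\le C\eta\ell+O_P(\rho_1)$. Take $K$ large. ∎

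### A.4: Proofs of Corollary 4.1 and Theorem 4.2

*Corollary 4.1.* Part (i) follows from $|\widehat\ell-\ell|\le\int|\widehat F-F|$. It implies $\int|\widehat F-F|\le\sqrt\epsilon\,D$.

Couple variables $X\sim F$ and $\widehat X\sim\widehat F$ through their quantile functions. Then $E|X-\widehat X|=\int|\widehat F-F|$, so $\Pr(|X-\widehat X|>D)\le\sqrt\epsilon$. Thus, if an interval has probability $\pi$ under either law, its extension by $D$ has probability at least $\pi-\sqrt\epsilon$ under the other. The two directions give (ii) and (iii). ∎

*Theorem 4.2.* The bound (A.4) and the treatment of scores beyond $H$ in Section A.2 hold over $\mathcal P_0$. They show that the first term of $\Gamma$ lies between $aV^-$ and $bV^-$, up to $O_P(\rho_0)$. All orders are even, so by Lemma A.5 the second term is $(1+o_P(1))B+O_P(\rho_2)$. On $\mathcal E$, the third lies between $\int_H^\infty S^+$ and $(1+o(1))V^+$.

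On $\mathcal E$, $\omega_A=1$ implies $\Delta_A\ge a$. With $K=10$, (A.6) therefore gives

$$V^+\le2\rho_2+CB+\tfrac12V^++\int_H^\infty S^+.$$

This proves the first inequality. The second follows from (A.8). ∎

### A.5: Proof of Theorem 4.3

We construct two priors with matching moments, in the manner of Lepski et al. (1999). The next lemma shows that smooth changes in the density can reproduce the low-order moments of a sharp dent at a random depth.

Let $\mathcal B$ be the set of functions $\psi$ on $[0,1]$ with $\psi(0)=0$ and $|\psi(w)-\psi(w')|\le|w-w'|^s$.

**Lemma A.6.** *Suppose $k=1$ or $ks<1$. For each $1\le j\le k$, there is a discrete signed measure $\mu_j$ on $\mathcal B$, of finite total variation, such that for $1\le i\le k+1$,*

$$\int\psi(w_1)\cdots\psi(w_i)\,d\mu_j(\psi)=1\{i=j\}\min(w_1,\dots,w_i).$$

*Proof.* It suffices to obtain the identity for $i=j$. Indeed, by invertibility of a Vandermonde matrix, some signed measure on $k+1$ points $x\in(0,1]$ has moments $1\{i=j\}$ for $1\le i\le k+1$. Replacing $\psi$ by $x\psi$ and integrating over $x$ removes the other orders.

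For $j=1$, take $\psi(w)=w$. Let $j\ge2$, so that $js<1$.

For a dyadic interval $I\subset[0,1]$, let $R_I$ be the uniform distribution function on $I$. The corresponding functions for its two halves are $R_I\pm\Lambda_I$, where $\Lambda_I$ is a tent of height $1/2$ supported on $I$. Put

$$G_l=2^{-l}\sum_{|I|=2^{-l}}R_I^{\otimes j}.$$

Then $G_l\to\min(w_1,\dots,w_j)$ uniformly, and

$$2^l(G_{l+1}-G_l)=\sum_{|I|=2^{-l}}\Big\{\tfrac12(R_I+\Lambda_I)^{\otimes j}+\tfrac12(R_I-\Lambda_I)^{\otimes j}-R_I^{\otimes j}\Big\}.$$

After expansion, every surviving product contains a factor $\Lambda_I$.

Let $I(l')$ be the ancestor of $I$ at level $l'$, and regard $w\mapsto w$ as the only tent at level $-1$. Then $R_I=\sum_{l'=-1}^{l-1}\pm\Lambda_{I(l')}$. The last display is therefore a sum of at most $(l+2)^j$ expressions of the form

$$\sum_{|I|=2^{-l}}\varepsilon_I\,\Lambda_{I(l_1)}\otimes\cdots\otimes\Lambda_{I(l_j)},\qquad\varepsilon_I=\pm1,\tag{A.10}$$

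in which some $l_i$ equals $l$. Say $l_1=l$. Take independent symmetric signs $\varepsilon_{i,I'}$ and put

$$\psi_i=\sum_{I'\text{ at level }l_i}\varepsilon_{i,I'}\Lambda_{I'}\quad(i\ge2),\qquad\psi_1=\sum_{|I|=2^{-l}}\varepsilon_I\Big(\prod_{i\ge2}\varepsilon_{i,I(l_i)}\Big)\Lambda_I.$$

Then (A.10) equals $E\,\psi_1\otimes\cdots\otimes\psi_j$. Each $\psi_i$ vanishes at zero, has oscillation at most one and is $2^l$-Lipschitz. Hence $2^{-ls}\psi_i\in\mathcal B$.

The minimum is thus a linear combination of tensor products of members of $\mathcal B$. The absolute values of the coefficients sum to at most

$$1+\sum_{l\ge0}(l+2)^j2^{-l(1-js)}<\infty.$$

Since the minimum is symmetric, each product may be symmetrized. By polarization, the symmetrization of $\psi_1\otimes\cdots\otimes\psi_j$ is

$$\frac{j^j}{j!}\,E\Big[\varepsilon_1\cdots\varepsilon_j\Big(j^{-1}\sum_i\varepsilon_i\psi_i\Big)^{\otimes j}\Big],$$

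with independent symmetric signs $\varepsilon_i$. The function in parentheses belongs to $\mathcal B$ whenever the $\psi_i$ do. ∎

*Choice of scale.* Let $c_0,c_1,c_2$ be small positive constants, chosen in that order. If $\gamma_\nu=\gamma_{\nu,k}$ for some $k$ in (3.4), use that $k$ and put

$$h=n^{-(k+\nu)/\{(k+\nu-1)d+1+2ks\}},\qquad\pi=c_2h^{ks}.$$

Otherwise $\nu=1$, because $\gamma_{2,0}<(d+1)/(2d)$. In that case put $k=0$, $h=n^{-1/d}$ and $\pi=c_2h^{m/2}$; this is the type of prior used by Reiß and Wahl (2019). In both cases,

$$\pi h=c_2\rho_\nu,\qquad h^{-m}\pi^2(nh^d)^{k+\nu}=c_2^2,\qquad nh^d\le1,\qquad\pi h^{-m}\to\infty.\tag{A.11}$$

The first two relations follow by substitution. In the first case, the last two follow from $ks\le m/2$. To see this inequality for $k\ge1$, note that $\gamma_{\nu,k}$ is strictly increasing in $s$ and equals $(d+1)/(2d)$ when $ks=m/2$.

We also have $k\le1$ or $ks<1$, so Lemma A.6 is available. For $\nu=1$, this is because $\gamma_{1,k}-\gamma_{1,1}$ has the sign of

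$$(k-1)\{d(ks-1)+1+ks+2ks^2\}.$$

For $\nu=2$ and $k\ge2$, the inequality $\gamma_{2,k}\le\gamma_{2,0}$ requires $s\le(d-1)/\{(k+2)(d+1)-4\}<1/k$.

*Two priors on profiles.* If $\nu=1$, let $\chi=-1$. If $\nu=2$, let $\chi$ take the values $-1$ and $c_0$, with probabilities such that $E\chi^{k+1}=0$. This is possible because $k$ is even.

Let $\vartheta$ be uniform on $[0,1]$ and independent of $\chi$. Let $\Theta$ be the law of the jump profile $w\mapsto\chi1\{w>\vartheta\}$. Its moment of order $j$ is $(E\chi^j)\min(w_1,\dots,w_j)$.

Put $\lambda=c_1h^s$. Let $\mu$ be the image of $\sum_{j=1}^k(E\chi^j)\lambda^{-j}\mu_j$ under $\psi\mapsto\lambda\psi$, with $\mu=0$ if $k=0$. Then $\mu$ has total variation at most $C\lambda^{-k}$. Its moments agree with those of $\Theta$ at orders $1,\dots,k+\nu-1$.

Write $\mu=\mu^+-\mu^-$. Form probability measures $\Pi_0$ from $\pi\mu^+$ and $\Pi_1$ from $\pi(\mu^-+\Theta)$ by placing the remaining mass at the zero profile. For small $c_2$, that mass is at least $1/2$. For $j\ge1$,

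$$\sup_{w_1,\dots,w_j}\Big|\int\psi^{\otimes j}\,d(\Pi_1-\Pi_0)\Big|\le C\pi\,1\{j\ge k+\nu\}.\tag{A.12}$$

*Technologies and densities.* Take a compact cube inside the open set in the definition of regularity. Place in it disjoint cubes of radius $h$, with centers $u_l$, whose number is of order $h^{-m}$. On $\Psi_0$, define

$$w_l(u,t)=\Big(1-\frac{\|u-u_l\|}h-\frac{t-g_0(u)}{c_0h}\Big)_+.$$

Draw profiles $\psi_l$ independently, all from $\Pi_0$ or all from $\Pi_1$. Put

$$f^*=f_0\Big\{1+\sum_l\psi_l(w_l)\Big\},\qquad f=f^*\Big/\int f^*.$$

Here $\int f^*=1+O(h)$. A jump with $\chi=-1$ removes the set $\{w_l>\vartheta_l\}$ from the technology. It raises the frontier by $c_0\{h(1-\vartheta_l)-\|u-u_l\|\}_+$. Call the resulting frontier $g$.

A Lipschitz frontier is freely disposable exactly when $\partial_jg\le0$ for all $j$ and $\sum_j\partial_jg\ge-1$ almost everywhere. These inequalities are preserved for small $c_0$. The smooth profiles together have size at most $\lambda$ and Hölder constant at most $Cc_1c_0^{-s}$.

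Regularity now shows that every draw under $\Pi_0$ lies in $\mathcal P_s$ and has technology $\Psi_0$. Every draw under $\Pi_1$ lies in $\mathcal P_s$ if $\nu=1$, and in $\mathcal P_0$ if $\nu=2$.

Under $\Pi_1$, $\int_W|g-g_0|$ is a sum of independent terms bounded by $Ch^d$, with mean of order $\pi h$. By (A.11) and Chebyshev's inequality, there is a $c>0$ such that

$$\int_W|g-g_0|\ge2c\rho_\nu\tag{A.13}$$

with probability tending to one.

*Distance between the mixtures.* First suppose we observe a Poisson process of intensity $2nf^*$. The cells $\{w_l>0\}$ are independent under both priors, and the priors agree outside them.

In one cell, let $\mathfrak m$ be the measure with density $2nf_0$. Its mass is at most $Cnh^d\le C$. Let $\mathcal L_\psi$ be the likelihood ratio of profile $\psi$ against the zero profile. Under the zero profile,

$$E\mathcal L_\psi\mathcal L_{\psi'}=\exp\int\psi(w_l)\psi'(w_l)\,d\mathfrak m.$$

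Put $\mathcal L_i=\int\mathcal L_\psi\,d\Pi_i$, and note that $\mathcal L_0\ge1/2$. Expanding the exponential and using (A.12), the chi-squared divergence in this cell is at most

$$2E(\mathcal L_1-\mathcal L_0)^2\le C\pi^2\sum_{j\ge k+\nu}\frac{(Cnh^d)^j}{j!}\le C\pi^2(nh^d)^{k+\nu}.$$

By (A.11), the divergence over all cells is at most $e^{Cc_2^2}-1$. For small $c_2$, the total variation distance is at most $\alpha$.

With probability tending to one, uniformly, the process has at least $n$ points. Selecting $n$ of them at random gives an independent sample from $f$. The two mixtures of samples of size $n$ are therefore within total variation distance $\alpha+o(1)$.

*Conclusion.* Consider the event $\mathcal A=\{\int_W|\widetilde g-g_0|\le R<c\rho_\nu\}$. When (A.13) holds, $\mathcal A$ implies that the error bound fails. Hence $\mathcal A$ has probability at most $\alpha+o(1)$ under $\Pi_1$, and at most $2\alpha+o(1)$ under $\Pi_0$. Validity under $\Pi_0$ then gives $\Pr(R<c\rho_\nu)\le3\alpha+o(1)$. At least one density drawn under $\Pi_0$ satisfies the same inequality. ∎

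### A.6: Proof of Corollary 4.4

(i) An estimator of $F_M$ yields an estimator of $\ell_M$ with no larger error. Suppose $|\widetilde\ell-\ell_M|\le\epsilon\ell_M+O_P(\rho')$ over $\mathcal P_s$, with $\rho'=o(\rho_1)$. For large $C$, the radius $R=(\widetilde\ell+C\rho')/(1-\epsilon)$ gives a valid error bound. At the affine technology, Lemma A.1 yields $R=O_P(1/n+\rho')=o_P(\rho_1)$, uniformly in $f$. This contradicts Theorem 4.3.

(ii) Let $\kappa$ be $2/(d+1)$ or $2/d$, as appropriate. By (2.4), Theorem 3.1, Corollary 4.1 and Theorems 4.2–4.3, the rate $n^{-\kappa}$ is attainable if and only if $\gamma_\nu\ge\kappa$.

The term $(d+1)/(2d)$ always exceeds $2/(d+1)$, and it is at least $2/d$ exactly when $d\ge3$. Also $\gamma_{1,0}=1$. For $k\ge1$,

$$\gamma_{1,k}\ge\frac2{d+1}\iff s\ge\frac{(k-1)(d-1)}{k\{(k+1)(d+1)-4\}},$$

and, for $d\ge3$,

$$\gamma_{1,k}\ge\frac2d\iff s\ge\frac{(k-1)d+2}{k\{(k+1)d-4\}}.$$

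For $k\ge2$, each right side is at most its value at $k=2$ multiplied by $6(k-1)/\{k(k+1)\}\le1$. Evaluating at $k=1$ and $k=2$ gives the first row of the table.

Finally, $\gamma_{2,0}=2/(d+1)<2/d$. For even $k\ge2$,

$$\gamma_{2,k}\ge\frac2{d+1}\iff s\ge\frac{d-1}{(k+2)(d+1)-4}.$$

The right side is largest at $k=2$, which gives the second row. ∎
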